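# On the Minimax Variance of Estimates with Nearly Prescribed Expectations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Take an experiment $\mathcal E=\{P_\theta;\theta\in\Theta\}$, a class $\mathcal D$ of real functions on $\Theta$, and $n$ independent observations from $P_\theta$. Let $v_n(\mathcal D)$ be the infimum of $\sup_\theta \mathrm{Var}_\theta T$ over the estimates $T$ whose expectation function lies in $\mathcal D$. Can this number be obtained from the Hellinger distances of a single observation?

Le Cam (1993, Section 6), continuing the work of Barankin (1949), proved that for a dominated experiment and a class with one element $\gamma$, a finite minimax variance is given by

$$v_1(\{\gamma\})=\sup_{\mu,\nu}\Big\{\frac{\langle\gamma,\mu-\nu\rangle^2}{\int (dP_\mu-dP_\nu)^2/dP_\lambda}-\mathrm{Var}(\gamma|\lambda)\Big\}.\tag{1}$$

Here $\mu$ and $\nu$ run through the set $\mathcal M$ of finitely supported probability measures on $\Theta$, $\lambda=\frac12(\mu+\nu)$ and $P_\mu=\int P_\theta\,\mu(d\theta)$. The formula has two limitations. It allows no freedom in the expectation. Also, as Le Cam stresses, its integrals are seldom tractable: for $n$ observations they involve arbitrary mixtures of product measures.

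We first extend (1) to every convex, pointwise compact class $\mathcal D$. Our main result then shows that, when $\mathcal D$ is a band, pairs of mixtures can be replaced by pairs of points. The cost is a factor $1+\epsilon$ in the variance and an explicit widening of the band.

The statement is simplest for a dominated convex family and an affine $\gamma$. Write $V_n(b)$ for the minimax variance of estimates whose bias never exceeds $b$ in absolute value. Let $d$ be the Hellinger length distance within the family, scaled to agree with Fisher information, and put

$$\sigma=\frac1{\sqrt n}\,\sup_{s,t}\frac{(\gamma(t)-\gamma(s)-2b)_+}{d(s,t)}.$$

We prove that, for all $n\ge1$, $b\ge0$ and $0<\epsilon\le1$,

$$V_n(b)\ge\sigma^2,\qquad V_n(b+r)\le(1+\epsilon)\sigma^2\quad\text{with } r=C(\epsilon)\min(b,\sigma).\tag{2}$$

The constant depends on $\epsilon$ alone. No dimension, entropy or smoothness enters, and the order $\min(b,\sigma)$ cannot be lowered. The general theorem also covers nonconvex families and nonlinear functionals.

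The first inequality in (2) is a known integrated Cramér-Rao inequality; see Derumigny and Schmidt-Hieber (2023, Lemma 2.3). The contribution is the second. Its closest predecessor is the theorem of Low (1995), which gives the exact trade-off between bias and variance in convex *Gaussian* problems, where affine estimates are optimal. Low (1994) studies density estimation by comparison with those problems.

For sampling from a general convex family, the results known to us lose constant factors. Donoho and Liu (1991) obtain rates from the Hellinger modulus. Juditsky and Nemirovski (2009, 2020) obtain confidence bounds that are optimal up to a factor, on convex sets and on finite unions of them. Polyanskiy and Wu (2019) show that averages $n^{-1}\sum g(X_i)$ come within the factor $(1+\sqrt e)^2$ of the minimax quadratic risk. Averages cannot yield (2): we shall see that at a given bias their variance may be too large by an arbitrary factor.

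Section 2 contains the extension of (1). Section 3 states the main theorem. Section 4 gives two lemmas, the second of which is the source of the sharp constant, and Section 5 constructs the estimate. Section 6 proves (2). Section 7 shows by examples that the widening is necessary and that averages do not suffice.

Our constant $C(\epsilon)$ is of size $\exp(O(1/\epsilon))$, and the estimates are not meant for computation. We make no claim about the best constant for quadratic risk.

## 2. An exact formula for convex classes of expectations.

We write $Pg$ for $\int g\,dP$ and keep Le Cam's two assumptions.

(A1) *Some σ-finite measure dominates all the $P_\theta$.*

(A2) *The class $\mathcal D$ is nonempty, convex and pointwise compact.*

We use one of his results (Le Cam 1993, Section 6, Theorem 1). Under (A1) and (A2), $v_1(\mathcal D)$ is the supremum, over finite $S\subset\Theta$, of the minimax variances for the experiment $\{P_s;s\in S\}$ and the class $\mathcal D|_S$ of restrictions to $S$.

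For $\mu,\nu\in\mathcal M$ let $\lambda=\frac12(\mu+\nu)$ and $a=d(\mu-\nu)/d\lambda$. Let $A$ be the operator on $L_2(\lambda)$ with kernel $A(s,t)=\int dP_s\,dP_t/dP_\lambda$, and put

$$R(\mu,\nu)=\sum_{j\ge1}(a,A^ja)\in[0,\infty].$$

The first term is the denominator in (1). Such series are familiar from the theory of reversible Markov chains (Kipnis and Varadhan 1986).

**Theorem 1** *Under* (A1) *and* (A2)*, with the convention $0/0=0$,*

$$v_1(\mathcal D)=\sup_{\mu,\nu\in\mathcal M}\frac{\big(\min_{f\in\mathcal D}\langle f,\mu-\nu\rangle\big)_+^2}{R(\mu,\nu)}.$$

**Proof** Fix $\lambda\in\mathcal M$. The map $\Pi T(s)=P_sT$ is a contraction from $L_2(P_\lambda)$ to $L_2(\lambda)$ with $\Pi\Pi^*=A$. Moreover

$$q(T):=\int \mathrm{Var}_sT\,\lambda(ds)=\|T\|^2-\|\Pi T\|^2.$$

Use coordinates in an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_i\in[0,1]$. The equation $\Pi T=f$ is solvable exactly when $f_i=0$ for every $i$ with $\alpha_i=0$. The least value of $q(T)$ is then $\sum_{\alpha_i>0}(1-\alpha_i)f_i^2/\alpha_i$. Thus for $c>0$ the set $B_c=\{\Pi T;\,q(T)\le c\}$ is closed and convex, it contains the constants, and

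$$\sup_{f\in B_c}(a,f)=\Big(c\sum_i\frac{\alpha_ia_i^2}{1-\alpha_i}\Big)^{1/2}=\Big(c\sum_{j\ge1}(a,A^ja)\Big)^{1/2}.\tag{3}$$

This shows that $v_1(\mathcal D)$ is at least the stated supremum.

Conversely let $0<c<c'<v_1(\mathcal D)$. There is a finite $S$ such that every $T$ with expectation in $\mathcal D|_S$ has $\max_S\mathrm{Var}_sT\ge c'$. The vectors of $\mathbb R^S$ that dominate the variance vector of such a $T$ form a convex set, possibly empty. Separating it from the orthant $(-\infty,c')^S$ gives a probability $\lambda$ on $S$ with $q(T)\ge c'$ for all these $T$. After mixing in a little of the uniform distribution, $\lambda$ has support $S$ and $q(T)>c$.

The compact convex set $\mathcal D|_S$ is therefore disjoint from $B_c$, and some $a$ satisfies $\min_{\mathcal D}(a,f)>\sup_{B_c}(a,f)$. Since $B_c$ contains the constants, $\int a\,d\lambda=0$. Scale $a$ so that $|a|\le2$, and take $\mu=(1+a/2)\lambda$, $\nu=(1-a/2)\lambda$. By (3) the ratio for this pair exceeds $c$. ∎

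**Remark** Let $\mathcal D=\{\gamma\}$, fix $\lambda$, and center $\gamma$ under $\lambda$. The supremum over $a$ in the theorem is $\sum\gamma_i^2/\alpha_i-\sum\gamma_i^2$. This equals $\sup_a (a,\gamma)^2/(a,Aa)-\mathrm{Var}(\gamma|\lambda)$, so one recovers (1).

## 3. Replacing the mixtures by two points.

From now on $\mathcal D=\{f;\,f_-\le f\le f_+\}$ is the band between two real functions $f_-\le f_+$. The band between $f_--r$ and $f_++r$ is denoted $\mathcal D^r$. For finite positive measures put

$$\rho^2(P,Q)=4\int(\sqrt{dP}-\sqrt{dQ})^2 .$$

For probability measures this is $8h^2$ in Le Cam's notation. Write $\rho(s,t)=\rho(P_s,P_t)$.

Let $d(s,t)$ be the infimum of the $\rho$-lengths of the $\rho$-continuous curves in $\Theta$ from $s$ to $t$. In a regular parametric family it is the Fisher-Rao distance. Its $m$-step version is

$$d_m(s,t)=\inf\Big\{\Big(m\sum_{j=1}^m\rho^2(\theta_{j-1},\theta_j)\Big)^{1/2};\ \theta_j\in\Theta,\ \theta_0=s,\ \theta_m=t\Big\}.$$

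Grouping steps, and cutting a curve into arcs of equal length, gives $\rho=d_1\le d_m\le d_{km}\le d$. Also $d_m\le\sqrt{8m}$. Define

$$L_m=\sup_{s,t}\frac{(f_-(t)-f_+(s))_+}{d_m(s,t)},\qquad L=\sup_{s,t}\frac{(f_-(t)-f_+(s))_+}{d(s,t)}.$$

The known lower bound takes the following form.

**Lemma 1** *For every experiment, $v_n(\mathcal D)\ge L^2/n$.*

**Proof** Let all variances of $T$ be at most $v$, and let $e=E_tT-E_sT$. Center $T$ midway between the two expectations. The Schwarz inequality and the bound $\rho^2(P_s^n,P_t^n)\le n\rho^2(s,t)$ give $e^2\le n\rho^2(s,t)(v+e^2/4)$. Summing over ever finer subdivisions of a curve gives $|E_tT-E_sT|\le\sqrt{nv}\,d(s,t)$ whenever $d(s,t)<\infty$. ∎

For the converse we need a measure of the failure of convexity.

**Definition 1** A subset of $\Theta$ is *$\eta$-flat* if, for each $\mu\in\mathcal M$ carried by it, there are $s,t\in\Theta$ such that

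$$\rho(P_\mu,P_s)\le\eta,\quad \rho(P_\mu,P_t)\le\eta,\quad f_+(s)\le\langle f_+,\mu\rangle,\quad f_-(t)\ge\langle f_-,\mu\rangle.$$

A convex set on which $\theta\mapsto P_\theta$ is affine, $f_-$ is concave and $f_+$ is convex is $0$-flat, however large it is. A set of $\rho$-diameter at most $\eta$ is $\eta$-flat for arbitrary $f_\pm$, because $\rho^2$ is convex.

**Theorem 1** *For each $\epsilon\in(0,1]$ there is a number $C(\epsilon)$ with the following property. Assume* (A1)*, let $\Theta$ be covered by $N$ sets that are $\eta$-flat, and let $L_m<\infty$. Then for every $n\ge 1$*

$$v_n(\mathcal D^r)\le(1+\epsilon)\frac{L_m^2}{n},\qquad\text{where}\quad r=C(\epsilon)\,m\,L_m\Big(\eta+\sqrt{\frac{m\log 2N}{n}}\Big).$$

The proof occupies Sections 4 and 5.

**Remark** For convex experiments, Section 6 shows that $L_m/L$ is close to one for an $m$ that does not depend on the experiment.

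One also has $L_m\to L$ when $\Theta$ is $\rho$-compact and $f_\pm=\gamma\pm b$, with $\gamma$ continuous and $b>0$. Indeed, suppose $L_m>c>L$ along a subsequence, and take chains witnessing $L_m>c$. They have bounded length and satisfy $\rho(\theta_i,\theta_j)\le \text{const}\,(|i-j|/m)^{1/2}$. By the Arzelà-Ascoli argument a subsequence converges to a curve whose endpoints satisfy $\gamma(t)-\gamma(s)-2b\ge c\,d(s,t)$. Here $d(s,t)>0$ because $b>0$, which contradicts $c>L$.

## 4. Hellinger distances and randomly weighted samples.

In this section and the next, $0<\delta\le1/100$. For a function $\phi$ put $\tilde\phi=\phi+\delta\phi^2/4$. Let $\mathcal Z$ be the set of measurable functions with values in $[\delta,1/\delta]$.

The first lemma is the usual variational formula for the Hellinger distance, with bounded test functions and a quadratic margin.

**Lemma 1** *Let $P$ and $Q$ be finite positive measures. For $z\in\mathcal Z$ write $\phi=1-z$ and $\psi=1-1/z$.*

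*a) For some $z\in\mathcal Z$ one has $4(P\phi+Q\psi)\ge(1-\delta)^2\rho^2(P,Q)$.*

*b) For every $z\in\mathcal Z$ one has $4(P\tilde\phi+Q\tilde\psi)\le(1+\delta)\rho^2(P,Q)$.*

**Proof** Take densities $p,q$ and put $\alpha=\sqrt p-\sqrt q$, $\beta=\sqrt{pz}-\sqrt{q/z}$. Then

$$p\phi+q\psi=\alpha^2-\beta^2,\qquad \sqrt p\,\phi=\alpha-\beta\sqrt z,\qquad \sqrt q\,\psi=-\alpha+\beta/\sqrt z.$$

Hence $p\phi^2+q\psi^2\le4\alpha^2+4\beta^2/\delta$, which gives (b).

For (a) let $z$ be $\sqrt{q/p}$ truncated to $[\delta,1/\delta]$. Where there is no truncation, $\beta=0$. Where $q<\delta^2p$,

$$p\phi+q\psi=(1-\delta)(p-q/\delta)\ge(1-\delta)^2p\ge(1-\delta)^2\alpha^2.$$

The remaining case is symmetric. ∎

The square root of an empirical measure moves by jumps, and this prevents a sharp use of gradient bounds. We remove the jumps by giving the observations random weights that decrease continuously to zero. Random weights (Rubin 1981) and averages over subsamples (Hoeffding 1948) are old devices. What matters here is that the weights nearly attain equality in Hardy's inequality.

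Put $W=\exp(4+4/\delta)$, $a=1/(W-1)$ and

$$\omega(u)=c\,\big[(u+a)^{-1/2}-(1+a)^{-1/2}\big]^2,\qquad 0\le u\le1,$$

where $c$ makes $\int_0^1\omega=1$. Since $\int_0^1(u+a)^{-1}du=\log W$, expanding the square gives $1/c\ge\log W-4=4/\delta$. Both $\omega$ and $u^2\omega'^2/\omega=cu^2(u+a)^{-3}$ are at most $c/(u+a)$. Therefore

$$\omega(1)=0,\qquad \omega\le W,\qquad \frac{u^2\omega'^2}{\omega}\le W,\qquad\int_0^1\frac{u^2\omega'^2}{\omega}\,du\le1+\delta.\tag{4}$$

Let $X_1,\dots,X_n$ be independent with a common law on a finite set $J$, and let $k\le n$. Let $U_1,\dots,U_k$ be uniform on $[0,1]$, independent of each other and of the $X_i$. Define

$$\hat Q(x)=\frac1k\sum_{i=1}^k\omega(U_i)\,I[X_i=x],\qquad Y=\big(2\hat Q(x)^{1/2}\big)_{x\in J}.\tag{5}$$

**Lemma 2** *Let $F$ be continuously differentiable on $\mathbb R^J$. Let $T$ be the average of the symmetric kernel $E[F(Y)|X_1,\dots,X_k]$ over all subsets of $k$ of the $n$ observations. Then $ET=EF(Y)$ and*

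$$n\,\mathrm{Var}\,T\le\Big(1+\delta+\frac{4Wk}{n}\Big)E\|\nabla F(Y)\|^2 .$$

The cardinality of $J$ does not appear in this bound.

**Proof** Put $S=F(Y)$ and $\Gamma=E\|\nabla F(Y)\|^2$. Let $\sigma_j^2$ be the variance of the Hoeffding component of order $j$ of the kernel. Then

$$\mathrm{Var}\,T=\sum_{j=1}^k\binom kj^2\binom nj^{-1}\sigma_j^2,\qquad \sum_{j=1}^k\binom kj\sigma_j^2\le\mathrm{Var}\,S.$$

Since $\binom kj/\binom nj\le(k/n)^j$, this gives

$$n\,\mathrm{Var}\,T\le k^2\,\mathrm{Var}\,E[S|X_k]+\frac{k^2}n\,\mathrm{Var}\,S.\tag{6}$$

Regard $S$ as a function $S(u)$ of $U_k=u$, the other variables being fixed, and put $\zeta(u)=S(u)-S(1)$. The variable $S(1)$ does not involve $(X_k,U_k)$. The function $\zeta$ is Lipschitz, because $\sqrt\omega$ is. For $u<1$,

$$\zeta'(u)=\frac{\omega'(u)}k\,\xi(u),\qquad \xi=\frac{\partial_{X_k}F(Y)}{\hat Q(X_k)^{1/2}}.$$

The pairs $(X_i,U_i)$ are exchangeable, so

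$$E\int_0^1\omega\,\xi^2du=E\,\frac1k\sum_{i=1}^k\omega(U_i)\frac{(\partial_{X_i}F(Y))^2}{\hat Q(X_i)}\le\Gamma.\tag{7}$$

Integration by parts gives $\int\zeta=-\int u\zeta'$. By the Schwarz inequality and (4),

$$k^2\Big(\int_0^1\zeta\,du\Big)^2\le(1+\delta)\int_0^1\omega\xi^2du.$$

Now $E[S|X_k]$ differs from $E[\int\zeta\,|X_k]$ by a constant. By (7), the first term of (6) is thus at most $(1+\delta)\Gamma$.

Similarly $\int\zeta^2=-2\int u\zeta\zeta'$, whence

$$\int_0^1\zeta^2du\le4\int_0^1 u^2\zeta'^2du\le\frac{4W}{k^2}\int_0^1\omega\xi^2du.$$

The inequality of Efron and Stein (1981) now gives $\mathrm{Var}\,S\le kE\zeta(U_k)^2\le4W\Gamma/k$. Insert both bounds in (6). ∎

## 5. Construction of the estimate.

We prove Theorem 1, Section 3. The plan is to find a function $F$ with gradient of norm about $L_m$ whose value at the weighted sample lies nearly in the band, and then to apply Lemma 2, Section 4.

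If $L_m=0$, some constant belongs to $\mathcal D$. Otherwise scale so that $L_m=1$. Then

$$f_-(t)-f_+(s)\le d_m(s,t)\quad\text{for all } s,t.\tag{8}$$

Put $\delta=\epsilon/100$. Replacing $m$ by $m\lceil1+1/\delta\rceil$ preserves (8) and affects only $C(\epsilon)$. We may therefore assume $m-1\ge1/\delta$. Set

$$G=2mN^{m+1},\qquad \tau_0=\max\Big\{\frac\eta\delta,\ \Big(\frac{72\,W^2(\log G+2)}{\delta^4n}\Big)^{1/2}\Big\}.$$

Since $\log G+2$ is at most a constant times $m\log 2N$, it suffices to find an estimate with expectation in $\mathcal D^{2m\tau_0}$ and variance at most $(1+\epsilon)/n$.

If $\tau_0\ge3$ the constant $\inf f_+$ will do, because $d_m\le\sqrt{8m}$. Assume then that $\tau_0<3$. Call *scales* the numbers $\tau_0(1+\delta)^i$, $i\ge0$, up to and including the first one that is at least $3$. Put $\kappa=(1+\delta)/(1-\delta)^2$, so that $\kappa(1+\delta)\le1+5\delta$. Let $\Theta_1,\dots,\Theta_N$ be the flat sets.

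The first step applies to chains the minimax argument used for tests between convex sets (Le Cam 1986, Chapter 16; Juditsky and Nemirovski 2009).

**Lemma 1** *For each scale $\tau$ and each sequence $(i_0,\dots,i_m)$ there are simple functions $z_1,\dots,z_m\in\mathcal Z$ such that, whenever $\theta_j\in\Theta_{i_j}$ for all $j$,*

$$f_-(\theta_m)-f_+(\theta_0)\le(1+10\delta)\frac{m\tau}2+\frac{2\kappa}\tau\sum_{j=1}^m\big[P_{\theta_{j-1}}(1-z_j)+P_{\theta_j}(1-1/z_j)\big].$$

**Proof** Let $\mu_j\in\mathcal M$ be carried by $\Theta_{i_j}$. By flatness choose $t_j\in\Theta$ with $\rho(P_{\mu_j},P_{t_j})\le\eta\le\delta\tau$, and with $f_+(t_0)\le\langle f_+,\mu_0\rangle$ and $f_-(t_m)\ge\langle f_-,\mu_m\rangle$. One has

$$d_m(t_0,t_m)\le\frac{m\tau}2+\frac1{2\tau}\sum_j\rho^2(t_{j-1},t_j)$$

and

$$\rho^2(t_{j-1},t_j)\le(1+\delta)\rho^2(P_{\mu_{j-1}},P_{\mu_j})+8\delta\tau^2.$$

By (8) and Lemma 1(a), Section 4, the function

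$$\Phi(z,\mu)=\langle f_-,\mu_m\rangle-\langle f_+,\mu_0\rangle-\frac{2\kappa}\tau\sum_j\big[P_{\mu_{j-1}}(1-z_j)+P_{\mu_j}(1-1/z_j)\big]$$

therefore satisfies $\sup_\mu\inf_z\Phi\le(1+8\delta)m\tau/2$.

Let $M$ be a dominating probability measure. The set $\mathcal Z^m$ is convex and weakly compact in $L_2(M)^m$. On it $\Phi$ is convex and norm continuous, hence weakly lower semicontinuous. Also $\Phi$ is affine in $\mu$. The minimax theorem of Fan (1953) provides one $z$ for which the bound holds for all $\mu$, in particular for Dirac masses. Finally approximate the $z_j$ uniformly by simple elements of $\mathcal Z$, at a total cost of at most $\delta m\tau$. ∎

Let $\mathcal G_\tau$ consist of all the functions $1-z_j$ and $1-1/z_j$ obtained at scale $\tau$. It has at most $G$ elements. There are finitely many scales, so all these functions together generate a finite partition $J$ of the sample space. Our estimate will use only the cells of $J$ in which the observations fall.

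To $y\in\mathbb R^J$ attach the measure $Q_y(x)=y_x^2/4$ on $J$. Then $\rho(Q_y,Q_{y'})\le\|y-y'\|$. Define

$$\Delta(y,\theta)=\max_\tau\max_{\phi\in\mathcal G_\tau}\frac{2\kappa}\tau\big(P_\theta\phi-Q_y\tilde\phi\big)_+,\qquad \Delta_*(y)=\inf_\theta\Delta(y,\theta),$$

$$\Lambda(y)=1+11\delta+2\Delta_*(y)/\tau_0 .$$

The functions $\Delta(\cdot,\theta)$ are locally Lipschitz, uniformly in $\theta$, so $\Lambda$ is continuous.

Suppose that $\tau$ is a scale and $\|y_j-y_{j-1}\|\le\tau$ for $j=1,\dots,m$. Lemma 1 above and Lemma 1(b), Section 4, give for arbitrary $\theta_0,\dots,\theta_m\in\Theta$

$$f_-(\theta_m)-f_+(\theta_0)\le(1+8\delta)m\tau+2\sum_{j=0}^m\Delta(y_j,\theta_j).\tag{9}$$

Let $H(y,y')$ be the infimum, over polygonal paths from $y$ to $y'$, of the integral of $\Lambda$ with respect to arc length.

**Lemma 2** *For all $y,y'\in\mathbb R^J$ and $s,t\in\Theta$,*

$$f_-(t)-f_+(s)\le2m\tau_0+2m\Delta(y,s)+2m\Delta(y',t)+H(y,y').$$

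**Proof** Take a path of length $\ell$ from $y$ to $y'$. If $\ell\ge3(m-1)$, then $\int\Lambda\ge\sqrt{8m}$ and (8) suffices. Otherwise let $\tau$ be the smallest scale with $(m-1)\tau\ge\ell$. Either $\tau=\tau_0$ or $m\tau\le(1+\delta)^2\ell$. In both cases

$$(1+8\delta)m\tau\le2m\tau_0+(1+11\delta)\ell.$$

For $0<u<\tau$, mark the points of the path at those arc lengths $u,u+\tau,u+2\tau,\dots$ that are less than $\ell$. There are at most $m-1$ marks. Form a chain of $m+1$ points from $y$, repeated as often as needed, then the marks, then $y'$.

Apply (9), attaching $s$ to the copies of $y$ and $t$ to $y'$, and take the infimum over the parameters attached to the marks. The endpoints contribute at most $2m\Delta(y,s)+2\Delta(y',t)$. The marks contribute twice the sum of their values of $\Delta_*$. The average of that contribution over $u$ is $(2/\tau)\int\Delta_*\le(2/\tau_0)\int\Delta_*$. Now take the infimum over paths. ∎

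As in the extension formula of McShane (1934), put

$$F_0(y')=\inf_{y,s}\{f_+(s)+m\tau_0+2m\Delta(y,s)+H(y,y')\}.$$

Lemma 2 and this definition give, for all $y$ and $\theta$,

$$f_-(\theta)-m\tau_0-2m\Delta(y,\theta)\le F_0(y)\le f_+(\theta)+m\tau_0+2m\Delta(y,\theta).\tag{10}$$

Also $|F_0(y)-F_0(y')|\le H(y,y')$. Thus $F_0$ is locally Lipschitz, with $\|\nabla F_0\|\le\Lambda$ almost everywhere. Convolution with a sufficiently narrow smooth kernel produces a smooth $F$ such that

$$|F-F_0|\le\tau_0,\qquad\|\nabla F\|\le\Lambda+\delta\qquad\text{on the ball }\|y\|^2\le4W.\tag{11}$$

The vector $Y$ of (5) always lies in this ball, and $Q_Y=\hat Q$. Take

$$k=\Big\lceil\frac{17\,W(\log G+2)}{\delta^3\tau_0^2}\Big\rceil.$$

Since $\tau_0<3$, we have $k\le18W(\log G+2)/(\delta^3\tau_0^2)$. The definition of $\tau_0$ then gives $4Wk/n\le\delta$. In particular $k\le n$.

**Lemma 3** *For every $\theta$ one has $\big(E_\theta\Delta(Y,\theta)^2\big)^{1/2}\le\delta\tau_0$.*

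**Proof** Let $\phi\in\mathcal G_\tau$. Then $|\phi|\le1/\delta$ and $|\tilde\phi|\le\frac54|\phi|$. Put $\beta=\delta/(8W)$ and $Z=\omega(U_1)\tilde\phi(X_1)$, so that $\beta|Z|\le1$. From $e^{-x}\le1-x+x^2$ on $[-1,1]$ we get

$$E_\theta e^{-\beta Z}\le1-\beta P_\theta\tilde\phi+2\beta^2WP_\theta\phi^2=1-\beta P_\theta\phi\le e^{-\beta P_\theta\phi}.$$

Hence $P_\theta\phi-\hat Q\tilde\phi$ exceeds $x$ with probability at most $e^{-\beta kx}$. By the union bound, $\max_{\mathcal G_\tau}(P_\theta\phi-\hat Q\tilde\phi)_+$ is stochastically smaller than $(\log G+\mathbf e)/(\beta k)$, where $\mathbf e$ is a standard exponential variable. Its $L_2$ norm is therefore at most $(\log G+2)/(\beta k)$.

Bound the maximum over scales by the sum, and use $\sum_\tau1/\tau\le(1+\delta)/(\delta\tau_0)$. The $L_2$ norm of $\Delta(Y,\theta)$ is then at most

$$\frac{16\kappa(1+\delta)W(\log G+2)}{\delta^2k\tau_0}\le\delta\tau_0 .\qquad ∎$$

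**Proof** (of Theorem 1, Section 3) Let $T$ be the estimate of Lemma 2, Section 4, for this $F$ and this $k$. By (10), (11) and Lemma 3, its expectation leaves the band by at most $m\tau_0+2m\delta\tau_0+\tau_0\le2m\tau_0$.

Since $\Delta_*(Y)\le\Delta(Y,\theta)$, the same results give $E_\theta\|\nabla F(Y)\|^2\le(1+14\delta)^2$. Therefore

$$n\,\mathrm{Var}_\theta T\le(1+2\delta)(1+14\delta)^2\le1+\epsilon.\qquad ∎$$

## 6. The case of convex experiments.

In this section $\Theta$ is convex, $\theta\mapsto P_\theta$ is affine, $f_-$ is concave and $f_+$ is convex. One may then take $N=1$ and $\eta=0$. It remains to compare $d_m$ with $d$.

Write $\|V\|_M^2=\int(dV)^2/dM$. We use three standard facts.

1) The Schwarz inequality gives $\|\sum V_i\|^2_{\sum M_i}\le\sum\|V_i\|_{M_i}^2$.

2) One has $\|Q-P\|_{(P+Q)/2}\le\rho(P,Q)$.

3) The segment from $P$ to $Q$ has $\rho$-length at most $\int_0^1\|Q-P\|_{(1-u)P+uQ}\,du$, as one sees by differentiating the square root of the density.

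**Lemma 1** *If $w\ge2$ is an integer and $m=w^2$, then $d\le(1+5w^{-1/2})\,d_m$.*

**Proof** Take a chain $\theta_0,\dots,\theta_m$, and extend it by $\theta_0$ to the left and by $\theta_m$ to the right. Put $P_i=P_{\theta_i}$, $M_i=\frac12(P_{i-1}+P_i)$, $\rho_i=\rho(P_{i-1},P_i)$ and $e=\sum\rho_i^2$. The moving averages

$$\bar\theta_j=\frac1w(\theta_{j-w+1}+\dots+\theta_j),\qquad 0\le j\le m+w-1,$$

lead from $\theta_0$ to $\theta_m$.

On the segment from $\bar\theta_{j-1}$ to $\bar\theta_j$, the increment of the measure is $w^{-1}\sum_{i=j-w+1}^j(P_i-P_{i-1})$. The measure at position $u\in(0,1)$ is at least

$$\frac1w\Big[(1-u)M_{j-w+1}+\sum_{i=j-w+2}^{j-1}M_i+uM_j\Big].$$

By facts 1 and 2, the square of the integrand in fact 3 is at most

$$\frac1w\Big[\frac{\rho_{j-w+1}^2}{1-u}+\sum_{i=j-w+2}^{j-1}\rho_i^2+\frac{\rho_j^2}u\Big].$$

The segment thus has length at most

$$\Big(\frac1w\sum_{i=j-w+1}^j\rho_i^2\Big)^{1/2}+\frac{2}{\sqrt w}(\rho_{j-w+1}+\rho_j).$$

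Summing over $j$ and using the Schwarz inequality,

$$d(\theta_0,\theta_m)\le\sqrt{(m+w)e}+4\sqrt{me/w}\le(1+5w^{-1/2})\sqrt{me}.\qquad ∎$$

**Theorem 1** *Assume* (A1) *and $L<\infty$, and put $\sigma=L/\sqrt n$. For each $\epsilon\in(0,1]$ there is a number $C'(\epsilon)$, depending on nothing else, such that*

$$v_n(\mathcal D)\ge\sigma^2,\qquad v_n(\mathcal D^r)\le(1+\epsilon)\sigma^2\quad\text{for } r=C'(\epsilon)\,\sigma.$$

*If $f_\pm=\gamma\pm b$ with $\gamma$ affine, one may take $r=\min\{C'(\epsilon)\sigma,\ b/\epsilon\}$.*

**Proof** The lower bound is Lemma 1, Section 3. Choose $w$ with $(1+5w^{-1/2})^2\le1+\epsilon/3$, and let $m=w^2$. Lemma 1 above gives $L_m^2\le(1+\epsilon/3)L^2$. Now apply Theorem 1, Section 3, with $\epsilon/3$ in place of $\epsilon$.

It remains to treat $r=b/\epsilon$. For this part averages suffice, and the argument is close to the duality of Polyanskiy and Wu (2019). Put $\alpha=\epsilon/(1+\epsilon)$, so that $b+r=b/\alpha$.

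Given $\mu\ne\nu$ in $\mathcal M$, write $\mu-\nu=c(\mu'-\nu')$, where $c>0$ and $\mu',\nu'$ are disjoint probability measures. Let $t$, $s$ and $\bar\theta$ be the barycenters of $\mu'$, $\nu'$ and $\lambda=\frac12(\mu+\nu)$. Then

$$\min_{f\in\mathcal D^r}\langle f,\mu-\nu\rangle=c\,[\gamma(t)-\gamma(s)-2b/\alpha],\qquad R(\mu,\nu)\ge c^2\|P_t-P_s\|^2_{P_\lambda}.$$

On the segment from $\alpha s+(1-\alpha)\bar\theta$ to $\alpha t+(1-\alpha)\bar\theta$, every measure is at least $(1-\alpha)P_\lambda$. Fact 3 and the definition of $L$ give

$$\alpha[\gamma(t)-\gamma(s)]-2b\le L\,\alpha(1-\alpha)^{-1/2}\|P_t-P_s\|_{P_\lambda}.$$

By Theorem 1, Section 2, $v_1(\mathcal D^r)\le L^2/(1-\alpha)=(1+\epsilon)L^2$. Averaging over the $n$ observations divides the variance by $n$. ∎

This proves (2). For $b=0$ it gives the equality $V_n(0)=L^2/n$.

**Remark 1** Write $L(b)$ for the constant $L$ of the band $\gamma\pm b$, and suppose that it varies regularly at $0$. If $b_n\to0$ and $\sqrt n\,b_n/L(b_n)\to\infty$, then

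$$V_n(b_n)=(1+o(1))\,L(b_n)^2/n.$$

To see this, apply the theorem with bias $(1-\alpha)b_n$, and then let $\alpha$ and $\epsilon$ tend to zero.

**Remark 2** The ordinary Hellinger modulus, which gives $L_1$, determines $L^2$ within the factor $\pi^2/8<1.24$:

$$8L_1^2/\pi^2\le L^2\le L_1^2.$$

Indeed, parametrize a segment by $u=\sin^2\varphi$. The identity

$$\int_0^{\pi/2}\frac{4\sin^2\varphi\cos^2\varphi\,(p-q)^2}{p\cos^2\varphi+q\sin^2\varphi}\,d\varphi=\pi(\sqrt p-\sqrt q)^2,$$

fact 3 and the Schwarz inequality give $d^2\le\pi^2\rho^2/8$.

**Remark 3** The bound with $r=C'(\epsilon)\sigma$ also holds without (A1) in the following case: $\Theta$ is a weakly compact convex set of Borel probability measures on a metric space, $f_-$ is upper semicontinuous and $f_+$ is lower semicontinuous.

Domination was used only in Lemma 1, Section 5. There one now restricts the $z_j$ to be continuous, which does not change $\inf_z\Phi$, and applies Fan's theorem with $\Theta^{m+1}$ as the compact set. The allowance $\delta m\tau$ also covers the possibility that the infimum is not attained.

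## 7. Some examples.

**Example 1** *The order $\min(b,\sigma)$ in (2) cannot be lowered.*

Observe Bernoulli variables with success probability $\theta\in[0,a]$, where $a\le1/(2n)$. Let $\gamma(\theta)=\theta$ and $b=(1-\alpha)a/2$, with $0<\alpha\le1/100$.

If $t-s>2b$, then $s\le\alpha a$ and $t-s-2b\le\alpha(t-s)$. Since $d(s,t)\ge2(\sqrt t-\sqrt s)$ and $d(0,a)\le\pi\sqrt a$, we get

$$\alpha\sqrt a/\pi\le L\le0.55\,\alpha\sqrt a.$$

Let $r=\alpha a/20$. An estimate with bias at most $b+r$ has $E_aT-E_0T\ge0.9\,\alpha a$. The Schwarz inequality gives

$$(E_aT-E_0T)^2\le[(1-a)^{-n}-1]\,\mathrm{Var}_aT\le2na\,\mathrm{Var}_aT.$$

Therefore $V_n(b+r)\ge\frac43\sigma^2$.

When $a=1/(2n)$ one has $r\ge\sigma/16$, and when $\alpha=1/100$ one has $r\ge b/1000$. The ratio $b/\sigma$ is of order $\sqrt{na}/\alpha$. The two cases thus cover every order of magnitude of that ratio, for every $n$.

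**Example 2** *Averages can lose an arbitrarily large factor.*

On $\{-1,0,1\}$ take the convex hull of the probability vectors

$$P_-=(a,1-a,0),\qquad P_+=(0,1-a,a),\qquad M=(\tfrac12,0,\tfrac12),$$

where $0<a<1/4$. Let $\gamma$ be the mean and $b=a(1-a)$.

If $n^{-1}\sum g(X_i)$ has bias at most $b+a^2/2$ at $P_+$ and $P_-$, then $g(1)-g(-1)\ge a$. Its variance under $M$ is thus at least $a^2/(4n)$.

On the other hand, suppose $\gamma(t)-\gamma(s)>2b$. The weights of $M$ in $P_s$ and $P_t$ then add up to less than $2a$, so $\frac12(P_s+P_t)$ has second moment at most $2a$. Fact 2 of Section 6 gives $\gamma(t)-\gamma(s)\le\sqrt{2a}\,\rho(s,t)$. Also $\gamma(t)-\gamma(s)-2b\le a[\gamma(t)-\gamma(s)]$. Hence $L^2\le2a^3$.

For large $n$, (2) gives $V_n(b+a^2/2)\le4a^3/n$. Averages therefore lose a factor of at least $1/(16a)$. The optimality of affine estimates found by Low (1995) does not carry over to sampling.

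**Example 3** *The factor $\sqrt{\log N}$ in Theorem 1, Section 3, is needed.* The same phenomenon occurs in Gaussian problems (Cai and Low 2004).

Let $\Theta$ consist of all laws on $\{-1,1\}^N$, and let $f_-=f_+$ be the largest of the $N$ coordinate means. Then $\Theta$ is covered by $N$ sets that are $0$-flat, and $L_1\le1$.

Suppose $a^2=(\log N)/n\le1$. Let $P_0$ be uniform, and let $P_i$ have density $1+ax_i$ with respect to $P_0$. The chi-square divergence of $N^{-1}\sum_iP_i^n$ from $P_0^n$ is $[(1+a^2)^n-1]/N\le1$. An estimate with bias at most $r$ and variance at most $2/n$ must therefore satisfy $a-2r\le\sqrt{2/n}$, that is,

$$r\ge\frac{\sqrt{\log N}-\sqrt2}{2\sqrt n}.$$
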